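# Estimation of the Expected Number of Regions for ReLU Networks of Arbitrary Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the expected number of regions of a random ReLU network can be estimated in polynomial time from its architecture, which may be any directed acyclic graph. The weights and biases are independent and have even densities. For activation regions, we give a fully polynomial randomized approximation scheme that works at every depth, width and input dimension. It also handles symmetric quantized or randomly pruned weights, provided that the biases keep their densities.

For linear regions, the answer depends on the fan-out $k$, the least number of children of a hidden neuron that is not joined to the output. With $N$ hidden neurons, the expectation can be estimated within a factor $(1+\varepsilon)2^{N/2^k}$. This is optimal up to the constant in the exponent: for every fixed $k$, estimation within $2^{cN/2^k}$ is NP-hard already for two hidden layers, where $c>0$ is an absolute constant. When $k$ grows with $N$, there is a sharp computational threshold at $k=\log_2N$. The algorithm is a reduction to the recent approximation scheme for the common bases of two matroids.

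## 1 Introduction

A network built from affine maps and the activation

$$\operatorname{ReLU}(t)=\max(t,0) \tag{1.1}$$

computes a piecewise affine function. Its pieces can be counted in two ways. The *activation regions* record which neurons are active, and the *linear regions* are the connected pieces of the function itself.

The largest possible counts are studied in [Montúfar *et al.*, 2014; Raghu *et al.*, 2017; Serra *et al.*, 2018]. For random parameters, [Hanin and Rolnick, 2019a; 2019b] bound expected counts along lines and in cubes, and [Özkan and Hirsch, 2026] obtain Kac–Rice formulas for Gaussian networks. The effect of pruning is considered in [Cai *et al.*, 2023]. The starting point of this paper is [Wang, 2022], which estimates the expected number of linear regions for hidden layers of shapes $1\times2n$, $2\times n$ and $n\times2$. That paper ends by asking for a comparison of all network structures, and for more on the relationship between the two kinds of regions. We treat these together through the following question.

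**Question 1:** *Given an arbitrary architecture, how accurately can its expected number of regions be found in polynomial time?*

Drawing networks and counting their regions does not answer this. Counting is NP-hard [Wang, 2022], and from two hidden layers on it is hard even approximately [Stargalla *et al.*, 2025]. The probabilistic method of [Serra and Ramalingam, 2020] gives lower bounds and relies on integer programming. The recent approximation schemes for hyperplane arrangements [Flags, 2026; NBC, 2026] apply to a single hidden layer.

The simplest case is one fully connected hidden layer with $N$ neurons and $M$ inputs. Both counts are then almost surely

$$\sum_{j=0}^{M}\binom Nj. \tag{1.2}$$

If this layer is sparse, computing the expectation exactly is already #P-hard (Remark 3.4). So Question 1 has to be about approximation.

Write $E(\mathcal N)$ and $E_a(\mathcal N)$ for the expected numbers of linear regions and of activation regions. The *fan-out* of $\mathcal N$ is the least number of children of a hidden neuron that has no edge to the output. It is $\infty$ if there is no such neuron. An estimate of $X$ is *within a factor* $\kappa$ if it lies in $[X/\kappa,\kappa X]$.

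**Theorem 1.1.** *Let $\mathcal N$ be a ReLU network on a directed acyclic graph, with $N$ hidden neurons and fan-out at least $k$. Suppose that its weights and biases are independent and have even densities.*

1. *A randomized algorithm estimates $E_a(\mathcal N)$ within a factor $1+\varepsilon$, with probability at least $3/4$, in time polynomial in $1/\varepsilon$ and the size of the graph.*
2. *With the same time and probability, $E(\mathcal N)$ can be estimated within a factor $(1+\varepsilon)2^{N/2^k}$.*
3. *There is an absolute constant $c>0$ with the following properties. For every fixed $k\ge1$, estimating $E(\mathcal N)$ within $2^{cN/2^k}$ is NP-hard. For every fixed $\delta\in(0,1)$, estimating it within $2^{cN^\delta}$ is NP-hard for networks of fan-out at least $(1-\delta)\log_2N$. Both statements hold for networks with two hidden layers and no skip connections.*

Thus depth is no obstacle to estimating $E_a$. For $E$, fan-out $(1+\delta)\log_2N$ allows an estimate within $1+o(1)$. At fan-out $(1-\delta)\log_2N$, the best achievable factor is $2^{\Theta(N^\delta)}$ unless $\mathrm{NP}=\mathrm{RP}$. In particular, the two counts, which are often used interchangeably, have different computational complexity on average.

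More detailed statements appear as Theorems 2.1, 3.2 and 3.3, and all proofs are in the appendix. The main step identifies $E_a$, up to a known factor, with the number of common bases of two explicit matroids. That number is estimated by the algorithm of [OpenAI, 2026; Chen and Liu, 2026], which we use as a black box. The same description gives a log-concavity inequality for the expected counts on subspaces of different dimensions.

Throughout, the network has one output, and regions are counted on the whole input space unless we say otherwise.

## 2 Estimation of the Number of Regions

An *architecture* is a finite directed acyclic graph whose vertices are $M$ inputs, a set $V$ of $N$ hidden neurons, and an output $o$. No edge enters an input or leaves $o$, and at least one edge leaves each hidden neuron. Put $a_u=x_u$ for an input $u$, and

$$z_v=b_v+\sum_{u\to v}w_{uv}a_u\quad(v\in V\cup\{o\}),\qquad a_v=\operatorname{ReLU}(z_v)\quad(v\in V).$$

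The network computes $f=z_o$. A *linear region* is a connected component, with nonempty interior, of a set $\{f=g\}$ where $g$ is affine.

A *pattern* is a set $\sigma\subseteq V$. Replace the activation by the identity on $\sigma$ and by zero on $V\setminus\sigma$. This turns each $z_v$ into an affine function $z_v^\sigma$, and $f$ into an affine function $f^\sigma$. The *activation regions* are the nonempty sets among

$$C_\sigma=\{x: z_v^\sigma(x)>0\text{ for }v\in\sigma,\ \ z_v^\sigma(x)<0\text{ for }v\notin\sigma\}.$$

By induction along the graph, $z_v=z_v^\sigma$ and $f=f^\sigma$ on $C_\sigma$.

A random network is *symmetric* if its parameters are independent, their laws are invariant under negation, and the biases have densities. It is *continuous* if the weights also have densities. The latter is the model of [Wang, 2022] and of Theorem 1.1.

We need two further notions.

- A set $S\subseteq V$ is *$\sigma$-independent* if the gradients $\nabla z_v^\sigma$, $v\in S$, are linearly independent. Let $\iota(\sigma)$ be the number of such sets, including $\emptyset$.
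- A pattern $\sigma$ is *exposed* if every hidden neuron has an edge to $o$ or a child in $\sigma$. Let $\pi$ be the fraction of the $2^N$ patterns that are exposed.

**Theorem 2.1.** *Let $\mathcal N$ be symmetric. In Parts 2–4, assume that it is continuous.*

1. *For every $\sigma$, $\Pr(C_\sigma\ne\emptyset)=2^{-N}\,\mathbb E\,\iota(\sigma)$. Hence*
$$E_a(\mathcal N)=2^{-N}\sum_{\sigma\subseteq V}\mathbb E\,\iota(\sigma). \tag{2.1}$$
2. *Almost surely, $S$ is $\sigma$-independent if and only if there are $|S|$ vertex-disjoint paths from the inputs to $S$ whose interior vertices lie in $\sigma$.*
3. *We have*
$$\pi\,E_a(\mathcal N)\le E(\mathcal N)\le E_a(\mathcal N). \tag{2.2}$$
*If the fan-out is at least $k\ge1$, then $\pi\ge4^{-N/2^k}$.*
4. *Let $\rho_j$ be the probability that a uniform $j$-subset of $V$ is $\sigma$-independent for an independent uniform $\sigma$. Then $\rho_j^2\ge\rho_{j-1}\rho_{j+1}$ for $0<j<N$. If an $m$-dimensional affine subspace projects onto every set of $m$ coordinates, then the expected number of activation regions meeting it is $\sum_{j\le m}\rho_j\binom Nj$.*

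Part 1 applies the sign-averaging argument of [Wendel, 1962; Cover, 1965] to the network with its pattern frozen. Part 3 makes quantitative the observation in [Hanin and Rolnick, 2019b] that activation regions can merge when a neuron is cut off from the output.

Part 4 lets low-dimensional counts control high-dimensional ones. For example, suppose that a line as in Part 4 meets $1+t$ activation regions on average. Then $\rho_j\le\rho_1^j=(t/N)^j$, and so

$$E(\mathcal N)\le E_a(\mathcal N)\le\sum_{j\le M}\binom Nj\Big(\frac tN\Big)^j\le e^t$$

for every continuous network, whatever its architecture.

Formula (2.1) is not yet an algorithm, since rare patterns may dominate it. Consider $t$ disjoint chains, each with one input and two hidden neurons. Then $\iota(\sigma)$ is a product of $t$ independent factors equal to $2$ or $3$, and its relative variance under uniform $\sigma$ is $(26/25)^t-1$. The next section treats the choice of $\sigma$ and the choice of $S$ as a single counting problem.

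## 3 Algorithm of Estimating the Number of Regions

The input is a symmetric network, described as follows. Each edge $e$ is either marked as having a density, or carries a list $L_e$ of rationals on which its weight is uniform. Repetitions in the list are allowed. Thus $\{-1,1\}$ gives a binary weight, and $\{-1,0,0,1\}$ prunes that weight with probability $1/2$. The list $\{-r,r\}$ gives a prescribed magnitude with a random sign. The densities need not be supplied. For an edge with a density, let $L_e$ consist of one indeterminate.

Let $F$ be the set of edges that end in hidden neurons. Introduce a variable $a_u$ for each input or hidden neuron, a variable $y_e$ for each $e\in F$, and a variable $t_v$ for each $v\in V$. We form three kinds of blocks of linear forms in these variables.

- **Weight:** for $e=(u,v)\in F$, the block $\{y_e-r\,a_u: r\in L_e\}$.
- **State:** for $v\in V$, the block $\{a_v,\ a_v-\sum_{e\text{ into }v}y_e\}$.
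- **Boundary:** for $v\in V$, the block $\{a_v,\ a_v-\sum_{e\text{ into }v}y_e,\ t_v\}$.

Repeated forms count as different elements. A *selection* takes one element from every block. Its weight blocks choose the weights, and its state blocks choose $\sigma$. Its boundary blocks choose the neurons at which both states are imposed, that is, the set $S$. We will prove that

$$E_a(\mathcal N)=\frac{\#\{\text{linearly independent selections}\}}{2^N\prod_{e\in F}|L_e|}. \tag{3.1}$$

The independent selections are the common bases of a partition matroid and a truncated linear matroid. We can therefore use the following result.

**Theorem 3.1** ([OpenAI, 2026]; see also [Chen and Liu, 2026]). *Suppose that two matroids of the same rank on an $m$-element set are given by independence oracles. A randomized algorithm estimates their number of common bases within a factor $1+\varepsilon$, with probability at least $1-\eta$. It uses $\operatorname{poly}(m,1/\varepsilon,\log(1/\eta))$ oracle calls and bit operations.*

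Our algorithm builds the blocks, replaces the indeterminates by random integers, applies Theorem 3.1, and divides by the denominator in (3.1).

**Theorem 3.2.** *For every symmetric network described as above, this algorithm estimates $E_a(\mathcal N)$ within a factor $1+\varepsilon$ with probability at least $1-\eta$. Its running time is polynomial in the length of the description, $1/\varepsilon$ and $\log(1/\eta)$.*

For a continuous network, (2.2) turns this into an estimate of $E(\mathcal N)$. The next theorem shows that the resulting loss is unavoidable.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Given a 3-CNF formula $\varphi$ and an integer $k\ge1$, one can construct an architecture, an integer $n\ge1$ and a rational $T>0$ in time $\operatorname{poly}(|\varphi|,2^k)$. The integer $n$ does not depend on $k$. The architecture has two hidden layers, no skip connections, fan-out at least $k$, and $N\le Cn2^k$ hidden neurons. Every continuous network on it satisfies*

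$$E(\mathcal N)\ge2^nT\ \text{ if $\varphi$ is satisfiable},\qquad E(\mathcal N)\le2^{-n}T\ \text{ otherwise}.$$

In this architecture, only the connection between the two hidden layers is sparse. A first-layer neuron affects the function only when one of its children is active. Counting linear regions therefore favors second-layer patterns that cover the first layer, and we use this to encode independent sets of a graph. The way we enlarge the graph as $k$ grows follows the hardness proof for hypergraph independent sets in [Bezáková *et al.*, 2019].

**Remark 3.4.** A continuous network with one hidden layer has fan-out $\infty$, so $E=E_a$. By Theorem 2.1, this number counts the independent sets of the transversal matroid defined by the edges from the inputs. Computing it exactly is #P-hard [Colbourn *et al.*, 1995]. Hence approximation is necessary in Theorem 3.2 unless $\mathrm{FP}=\#\mathrm P$. Also, two is the least number of hidden layers for which Theorem 3.3 can hold, unless $\mathrm{NP}=\mathrm{RP}$.

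**Remark 3.5.** Our lower bounds on linear regions count distinct affine functions, and our upper bounds count connected open sets. The results therefore also hold for the open connected regions and the affine regions of [Stargalla *et al.*, 2025].

## 4 Examples

For fully connected layers of widths $n_1,\dots,n_L$, formula (2.1) can be evaluated by hand and checked against published data. Let $S$ have $s_\ell$ neurons in layer $\ell$. The paths in Theorem 2.1 exist exactly when $\sum_\ell s_\ell\le M$ and each layer $\ell$ has at least $s_{\ell+1}+\dots+s_L$ active neurons outside $S$. For a continuous network this gives

$$E_a=\sum_{s_1+\dots+s_L\le M}\ \prod_{\ell=1}^L\binom{n_\ell}{s_\ell}\Pr\big[\operatorname{Bin}(n_\ell-s_\ell,\tfrac12)\ge s_{\ell+1}+\dots+s_L\big],\qquad \pi=\prod_{\ell=2}^L(1-2^{-n_\ell}).$$

Table 1 compares the two sides of (2.2), for $M=7$, with the mean numbers of linear regions reported in [Wang, 2022]. Each mean is over 5000 networks. We have run no new experiments.

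| Hidden layers | $\pi E_a$ | Reported mean | $E_a$ |
|---|---|---|---|
| (8, 2) | 647.08 | 647.69 | 862.77 |
| (7, 3) | 616.93 | 616.80 | 705.06 |
| (5, 5) | 297.59 | 297.32 | 307.19 |
| (5, 3, 2) | 169.09 | 181.69 | 257.66 |
| (4, 3, 3) | 100.32 | 108.60 | 131.03 |
| (3, 3, 2, 2) | 25.96 | 31.35 | 52.75 |
| (2, 2, 2, 2, 2) | 4.84 | 8.0 | 15.31 |

Table 1: The bounds (2.2) and the reported sample means.

In the first three rows, the reported mean is within one standard error of the lower bound. The standard errors are about $1.0$, $1.3$ and $0.9$. In the other rows, the mean lies strictly between the bounds.

## 5 Directions for Further Research

Our proofs leave the following questions open.

- Does Theorem 3.2 extend to zero biases or to shared weights? The proof needs generic biases, and it changes the sign of each neuron separately.
- Is there a practical algorithm for the particular matroids in (3.1)? We make no claim about the degree of the polynomial running time.
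- For large finite fan-out, can $E(\mathcal N)$ be estimated to arbitrary accuracy when the parameter distributions are supplied?

## References

[Anari *et al.*, 2024] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. *Proc. AMS*, 152, 2024.

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[Bezáková *et al.*, 2019] I. Bezáková, A. Galanis, L. A. Goldberg, H. Guo, and D. Štefankovič. Approximation via correlation decay when strong spatial mixing fails. *SIAM J. Comput.*, 48, 2019.

[Brändén and Huh, 2020] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192, 2020.

[Cai *et al.*, 2023] J. Cai et al. Getting away with more network pruning: From sparsity to geometry and linear regions. *CPAIOR*, 2023.

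[Chen and Liu, 2026] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[Colbourn *et al.*, 1995] C. J. Colbourn, J. S. Provan, and D. Vertigan. The complexity of computing the Tutte polynomial on transversal matroids. *Combinatorica*, 15, 1995.

[Cover, 1965] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

[Flags, 2026] An FPRAS for counting no-broken-circuit bases via weighted flags. arXiv:2612.26431, 2026.

[Hanin and Rolnick, 2019a] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.

[Hanin and Rolnick, 2019b] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

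[Lindström, 1973] B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 5, 1973.

[Montúfar *et al.*, 2014] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

[NBC, 2026] An FPRAS for no-broken-circuit bases of matroids. arXiv:2612.28979, 2026.

[OpenAI, 2026] OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

[Özkan and Hirsch, 2026] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.

[Papadimitriou and Yannakakis, 1991] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43, 1991.

[Raghu *et al.*, 2017] M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, and J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017.

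[Serra and Ramalingam, 2020] T. Serra and S. Ramalingam. Empirical bounds on linear regions of deep rectifier networks. *AAAI*, 2020.

[Serra *et al.*, 2018] T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

[Stargalla *et al.*, 2025] M. Stargalla, C. Hertrich, and D. Reichman. The computational complexity of counting linear regions in ReLU neural networks. *NeurIPS*, 2025. Extended version: arXiv:2505.16716.

[Wang, 2022] Y. Wang. Estimation and comparison of linear regions for ReLU networks. *IJCAI*, 2022.

[Wendel, 1962] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11, 1962.

[Zaslavsky, 1975] T. Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Mem. AMS*, 154, 1975.

## Appendix: Proofs

### A.1 Two Lemmas

**Lemma A.1.** *In a symmetric network, the union of the activation regions is almost surely dense. If $f$ is affine on each of $m$ connected open sets whose union is dense, then there are at most $m$ linear regions. There are at least as many linear regions as distinct functions $f^\sigma$ with $C_\sigma\ne\emptyset$.*

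*Proof.* Given $x$, put $\sigma=\{v:z_v(x)>0\}$. Then $z_v(x)=z_v^\sigma(x)$ for all $v$, so either $x\in C_\sigma$ or some $z_v^\sigma$ vanishes at $x$. Since $b_v$ has a density, almost surely no $z_v^\sigma$ is identically zero. The activation regions thus cover the complement of finitely many hyperplanes.

Now take a linear region with affine function $g$. Its interior meets one of the $m$ open sets, say $Q$. Then $f=g$ on $Q$, and the region contains $Q$ because $Q$ is connected. The set $Q$ determines both $g$ and the component, which proves the upper bound.

Finally, a nonempty $C_\sigma$ lies in a linear region with affine function $f^\sigma$. This proves the lower bound. ∎

For fixed weights, consider the following $2N$ labelled linear forms in the variables $a_u$:

$$p_v=a_v,\qquad q_v=a_v-\sum_{u\to v}w_{uv}a_u\qquad(v\in V).$$

Let $J(\sigma,S)$ consist of $q_v$ for $v\in\sigma$, of $p_v$ for $v\notin\sigma$, and of the remaining form of each $v\in S$.

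**Lemma A.2.** *$J(\sigma,S)$ is linearly independent if and only if $S$ is $\sigma$-independent.*

*Proof.* The $N$ forms in $J(\sigma,\emptyset)$ are unitriangular in the hidden variables, taken in topological order. They are therefore independent, and their common kernel is parametrized by the input $x$.

By induction, on this kernel we have $\sum_{u\to v}w_{uv}a_u=\langle\nabla z_v^\sigma,x\rangle$. The remaining form of $v$ thus restricts to $\pm\langle\nabla z_v^\sigma,x\rangle$. Forms extend $J(\sigma,\emptyset)$ to an independent set exactly when their restrictions to its kernel are independent. ∎

### A.2 Proof of Theorem 2.1

**Part 1.** Fix $\sigma$. For $\xi\in\{\pm1\}^V$, set $\xi_u=1$ on the inputs and the output, and transform the parameters by

$$w_{uv}\mapsto\xi_u\xi_vw_{uv},\qquad b_v\mapsto\xi_vb_v.$$

This preserves their joint law. By induction along the graph, it replaces $z_v^\sigma$ by $\xi_vz_v^\sigma$.

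As $\xi$ varies, the transformed $C_\sigma$ therefore runs through the $2^N$ sets obtained by prescribing a strict sign for each of the original functions $z_v^\sigma$. Let $r_\sigma$ be the number of these sets that are nonempty. Averaging over $\xi$ gives

$$\Pr(C_\sigma\ne\emptyset)=2^{-N}\,\mathbb E\,r_\sigma.$$

It remains to show that $r_\sigma=\iota(\sigma)$ almost surely. Condition on the weights. The vector $(z_v^\sigma(0))_{v\in V}$ is a unitriangular linear image of the hidden biases, so it has a density. If the gradients indexed by $S$ satisfy a nontrivial linear relation, then a common zero of the functions forces the same relation on their constant terms. This has probability zero. Hence, almost surely, the functions indexed by $S$ have a common zero exactly when $S$ is $\sigma$-independent. In particular, functions with zero gradient are nonzero constants and can be ignored.

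By Zaslavsky's theorem [Zaslavsky, 1975], in Whitney's form, an affine hyperplane arrangement has $\sum_S(-1)^{|S|-\operatorname{rank}S}$ regions. The sum is over subfamilies with nonempty intersection. Here these are the $\sigma$-independent sets, and each contributes $1$.

**Part 2.** Delete all edges that leave neurons outside $\sigma$. Then $\partial z_v^\sigma/\partial x_i$ is the sum, over paths from $i$ to $v$, of the product of the weights on the path.

By Lindström's lemma [Lindström, 1973], the minor of this Jacobian with rows $S$ and input columns $I$ is a signed sum over systems of vertex-disjoint paths from $I$ to $S$. Different systems have different edge sets, so they give different monomials. The minor is thus a nonzero polynomial exactly when such a system exists. A nonzero polynomial in independent variables with densities is almost surely nonzero.

**Part 3.** The upper bound follows from Lemma A.1. For the lower bound, write

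$$f^\sigma(0)=b_o+\sum_{v\in\sigma}b_vP_v^\sigma,$$

where $P_v^\sigma$ is the sum of the weight products of the paths from $v$ to $o$ with interior vertices in $\sigma$. If $\sigma$ is exposed, every $v$ has such a path, obtained by passing to active children until an edge to $o$ is available. The polynomial $f^\sigma(0)$ then involves $b_v$ exactly when $v\in\sigma$. Distinct exposed patterns therefore almost surely give distinct affine functions.

By Part 2, $\iota(\sigma)$ is almost surely equal to a deterministic, nondecreasing function of $\sigma$. Being exposed is also nondecreasing in $\sigma$. Harris's inequality [Harris, 1960] says that nondecreasing functions of a uniform subset have nonnegative covariance. Together with Lemma A.1 and Part 1, it gives

$$E(\mathcal N)\ge\mathbb E_\sigma\big[\iota(\sigma)\mathbf 1\{\sigma\text{ exposed}\}\big]\ge\pi\,\mathbb E_\sigma\iota(\sigma)=\pi E_a(\mathcal N).$$

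Apply the same inequality repeatedly to the events "$v$ has a child in $\sigma$", for the neurons $v$ with no edge to $o$. This gives $\pi\ge(1-2^{-k})^N$. Finally, we use

$$4^{-t}\le1-t\le2^{-t}\qquad(0\le t\le\tfrac12). \tag{A.1}$$

**Part 4.** We use three facts about Lorentzian polynomials [Brändén and Huh, 2020]; see also [Anari *et al.*, 2024].

- For a matroid on $m$ elements, the polynomial $\sum_{J\text{ independent}}y_0^{m-|J|}\prod_{e\in J}y_e$ is Lorentzian.
- Lorentzian polynomials are closed under partial differentiation and under identification of variables.
- If $\sum_j\rho_j\binom Njy^jy_0^{N-j}$ is Lorentzian, then $(\rho_j)$ is log-concave and has no internal zeros.

Apply the first fact to the matroid of the $2N$ forms $p_v,q_v$ with generic weights. Use the same variable $y_v$ for $p_v$ and $q_v$, and differentiate once in every $y_v$.

Only independent sets $J$ that meet every pair $\{p_v,q_v\}$ survive. Let $S$ index the pairs contained in $J$. Then $J$ contributes $2^{|S|}y_0^{N-|S|}\prod_{v\in S}y_v$, and exactly $2^{|S|}$ patterns $\sigma$ satisfy $J(\sigma,S)=J$. By Lemma A.2, setting all $y_v=y$ yields

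$$2^N\sum_j\rho_j\binom Njy^jy_0^{N-j}.$$

The stated inequality follows. Since $\rho_0=1$ and there are no internal zeros, we also get $\rho_j\le\rho_1^j$.

For the last assertion, write the subspace as $x_0+U\mathbb R^m$, where every $m$ rows of $U$ are independent. The proof of Part 1 applies on this subspace, with each gradient multiplied by $U$. We claim that, almost surely, the restricted gradients indexed by $S$ are independent exactly when $S$ is $\sigma$-independent and $|S|\le m$.

Necessity is clear. For sufficiency, choose inputs $I$ for which the Jacobian minor on $(S,I)$ is a nonzero polynomial. Choose columns of $U$ that give a nonzero minor on the rows $I$. Now expand the corresponding restricted minor by the Cauchy–Binet formula. Each monomial determines the set of inputs from which its paths start, so the term belonging to $I$ cannot cancel. This proves the claim and the formula. ∎

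### A.3 Proof of Theorem 3.2

We first prove (3.1), with independence taken over the field of rational functions in the indeterminates. For each choice of the listed weights, this agrees almost surely with independence at the random values of the other weights.

Fix a choice in every weight block. Each chosen form $y_e-r\,a_u$ has its own variable $y_e$. These forms are therefore independent, and we may pass to the quotient by them. In the quotient, the state block of $v$ becomes $\{p_v,q_v\}$ and its boundary block becomes $\{p_v,q_v,t_v\}$.

Next fix the choices in the state blocks, which determine a pattern $\sigma$. In an independent selection, the boundary block of $v$ must supply either $t_v$ or the form not chosen in its state block. Let $S$ be the set of neurons of the second kind. Each $t_v$ is a variable that occurs nowhere else. Hence the selection is independent exactly when $J(\sigma,S)$ is.

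By Lemma A.2, there are $\iota(\sigma)$ independent ways to complete the selection. Summing over $\sigma$ and over the listed weights, and using (2.1), proves (3.1).

Let $m=5N+\sum_{e\in F}|L_e|$ be the number of forms, and let $D=M+|F|+2N$ be the number of variables. The coefficient matrix has at most $2^{m+D}$ minors, each of degree at most $D$ in the indeterminates. Replace the indeterminates by independent uniform integers from a range whose size is a power of two and at least $2D\,2^{m+D}/\eta$. By the Schwartz–Zippel lemma and a union bound, every nonzero minor stays nonzero with probability at least $1-\eta/2$. The integers have polynomial bit length.

Let $K=|F|+2N$ be the number of blocks. The first matroid allows at most one element from each block, so it has rank $K$. The second consists of the linearly independent sets of size at most $K$. It also has rank $K$, because any selection that takes every $t_v$ is independent. Their common bases are exactly the independent selections.

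Both independence oracles run in polynomial time, the second by Gaussian elimination over $\mathbb Q$. Apply Theorem 3.1 with failure probability $\eta/2$, and use (3.1). ∎

### A.4 Proof of Theorem 3.3

Let $\alpha(H)$ denote the independence number of a graph $H$. We use a standard consequence of the PCP theorem [Papadimitriou and Yannakakis, 1991; Arora *et al.*, 1998]. There are constants $\Delta$ and $\gamma>0$, and a polynomial-time map from $\varphi$ to a graph $H$ and an integer $\alpha_0$, with the following properties. The graph has $n$ vertices, all of degree between $1$ and $\Delta$. If $\varphi$ is satisfiable then $\alpha(H)\ge\alpha_0$, and otherwise $\alpha(H)\le\alpha_0-\gamma n$.

**The architecture.** Put

$$\lambda=\max(6,\lceil4/\gamma\rceil),\qquad h=\lceil k/2\rceil,\qquad B=\lambda2^h,\qquad q=(1-2^{-h})^B.$$

By (A.1),

$$4^{-\lambda}\le q\le2^{-\lambda}. \tag{A.2}$$

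- The second hidden layer $V_2$ has $B$ *groups* for each vertex of $H$, and each group has $h$ neurons. All these neurons are joined to the output.
- For every edge $ij$ of $H$, and every pair consisting of a group of $i$ and a group of $j$, the first hidden layer $V_1$ has a *bundle* of $2\lambda$ neurons. Each of them is joined to all $2h$ neurons of the two groups.
- There are $|V_1|$ inputs, fully connected to $V_1$.

The fan-out is $2h\ge k$. Since $4^h\le2^{k+1}$,

$$N\le\lambda\Delta nB^2+nBh\le Cn2^k,\qquad\text{where } C=4\lambda^3\Delta.$$

We will show that

$$2^{N-n}q^{\,n-\alpha(H)}\le E(\mathcal N)\le2^{N+n}q^{\,n-\alpha(H)}. \tag{A.3}$$

For $\tau\subseteq V_2$, call a group *empty* if it is disjoint from $\tau$. Call a first-layer neuron *masked* if it has no child in $\tau$, that is, if both of its groups are empty. Let $\mu(\tau)$ be the number of masked neurons, and let $W(\tau)$ be the set of vertices of $H$ that have an empty group. For uniform $\tau$, each vertex lies outside $W(\tau)$ with probability $q$, independently of the others. If $e(W)$ denotes the number of edges of $H$ inside $W$, then

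$$\mu(\tau)\ge2\lambda\,e(W(\tau)).$$

**Upper bound.** The first weight matrix is almost surely invertible, so we may use $z=(z_u)_{u\in V_1}$ as coordinates on the input space. Fix $\tau$ and a strict sign for every unmasked neuron. Let $Q$ be the open set on which these signs hold, the neurons of $\tau$ have positive preactivations, and the other neurons of $V_2$ have negative preactivations.

All parents of neurons in $\tau$ are unmasked, so $f$ is affine on $Q$.

We claim that $Q$ is connected if it is nonempty. Raising a negative masked coordinate to zero changes no first-layer output, and so it stays in $Q$. Every point of $Q$ is thus joined within $Q$ to the subset $Q'$ on which all masked coordinates are nonnegative. On the convex set where the masked coordinates are nonnegative and the others have their prescribed signs, the first-layer outputs are linear in $z$. The second-layer conditions are linear inequalities there, so $Q'$ is convex. This proves the claim.

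The sets $Q$ cover all activation regions. By Lemma A.1 and (A.2), the number of linear regions is almost surely at most

$$\sum_{\tau\subseteq V_2}2^{|V_1|-\mu(\tau)}\le2^N\,\mathbb E_\tau\,q^{\,e(W(\tau))}\le2^N\sum_Wq^{\,n-|W|+e(W)}.$$

Deleting one endpoint of each edge inside $W$ leaves an independent set, so $|W|-e(W)\le\alpha(H)$. There are $2^n$ sets $W$, and $q<1$. This gives the upper bound in (A.3).

**Lower bound.** Fix a maximum independent set of $H$. With probability $q^{n-\alpha(H)}$, it contains $W(\tau)$. In that case no neuron is masked, so every pattern with second-layer part $\tau$ is exposed. Hence $\pi\ge q^{n-\alpha(H)}$. By (2.2), it now suffices to prove that $E_a(\mathcal N)\ge2^{N-n}$.

By (2.1), $2^{-N}E_a(\mathcal N)$ is the probability that $S$ is $\sigma$-independent, where $S$ and $\sigma$ are independent uniform subsets of $V$. Divide each bundle equally between its two groups. As $H$ has no isolated vertex, each group receives a pool of at least $\lambda B$ first-layer neurons, and the pools are disjoint. Call a first-layer neuron *available* if it lies in $\sigma\setminus S$. These events are independent and have probability $1/4$.

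Suppose that every pool contains at least $h$ available neurons. Match each neuron of $S\cap V_2$ to a different available neuron in the pool of its group, and give every first-layer neuron its own input. This produces the disjoint paths required by Part 2 of Theorem 2.1, so $S$ is $\sigma$-independent.

Let $X$ be the number of available neurons in one pool. Since $2^h\le B$ and $(7/8)^6<1/2$,

$$\Pr(X<h)\le2^h\,\mathbb E\,2^{-X}\le2^h(7/8)^{\lambda B}\le B2^{-B}.$$

As $B\ge12$, all $B$ pools of a given vertex succeed with probability at least $1-B^22^{-B}\ge1/2$. Different vertices have disjoint pools, so all pools succeed with probability at least $2^{-n}$. This completes the proof of (A.3).

**The gap.** Set $T=2^{N-2n}q^{\,n-\alpha_0}$. If $\alpha(H)\ge\alpha_0$, then (A.3) gives $E(\mathcal N)\ge2^nT$. If $\alpha(H)\le\alpha_0-\gamma n$, then (A.2) and $\lambda\gamma\ge4$ give

$$E(\mathcal N)\le2^{3n}q^{\gamma n}\,T\le2^{-n}T.$$

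The architecture and $T$ can be written down in time $\operatorname{poly}(|\varphi|,2^k)$. ∎

### A.5 Proof of Theorem 1.1

Part 1 is a special case of Theorem 3.2.

For Part 2, Theorem 2.1 gives $4^{-N/2^k}E_a\le E\le E_a$. Estimate $E_a$ within $1+\varepsilon/3$, where we may assume $\varepsilon\le1$. Then multiply the result by a rational number that is within a factor $1+\varepsilon/3$ of $2^{-N/2^k}$.

For Part 3, take $c=1/(4C)$. In Theorem 3.3, any estimate within a factor smaller than $2^n$ decides satisfiability by comparison with $T$. For fixed $k$, the reduction takes polynomial time and $cN/2^k\le n/4$. This proves the first statement.

For fixed $\delta$, choose $k=\lceil(1/\delta-1)\log_2(Cn)\rceil$. The reduction again takes polynomial time, and

$$\log_2N\le k+\log_2(Cn)\le\frac{k}{1-\delta}.$$

The fan-out is therefore at least $(1-\delta)\log_2N$. Moreover, $N\le2(Cn)^{1/\delta}$, so $cN^\delta\le n/2$. This proves the second statement. ∎
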